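\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Boundary stabilization of hyperbolic systems with constant coefficients and the curvature of the domain}
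\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which linear symmetric hyperbolic systems in $\R^d$, with constant coefficients and without source term, can be stabilized in $L^2$ by controls of finite energy on the whole boundary of a bounded convex domain. We make an assumption on multiple eigenvalues which holds for all systems of constant multiplicity, for all planar systems, and for generic systems of at least four equations in $\R^3$. On a smooth domain of positive curvature such a system is stabilizable if and only if none of its group velocities vanishes. In that case every strictly dissipative feedback forces exponential decay of the solutions which obey the energy inequality. No matrix inequality is required, and the boundary may be characteristic. The curvature is essential: we construct a system which is stabilizable in a ball but not in a cube. Among smooth convex domains in $\R^3$, the criterion is valid exactly on those of positive curvature. On such domains the linearized barotropic Euler equations are stabilizable exactly when the Mach number is neither $0$ nor $1$.
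\end{abstract}

\section{Introduction}
In one space dimension the boundary stabilization of linear hyperbolic conservation laws follows a simple rule. A system can be stabilized from the two ends of an interval if and only if no characteristic speed is zero, and then any feedback which absorbs a fixed fraction of the outgoing energy will do. We refer to \cite{Russell,Li,BC} for this theory and its extensions.

In several dimensions most of the available results rest on a weighted energy. Herty and Thein \cite{HT} proved exponential stability of symmetric hyperbolic systems under a linear matrix inequality (LMI) for the gradient of the weight. For constant coefficients and no source term, the LMI says that some linear combination of the coefficient matrices is definite. All waves must then travel into a common half space, which for the Euler equations means supersonic flow. Yang and Yong \cite{YY} treat relaxation systems, including subcritical shallow water flow with friction; the two approaches are compared in \cite{HT2}. Li, L\"u, Wang and Yang \cite{LLWY} derive exact controllability from the LMI. Yang \cite{Yang} passes to quasilinear systems, assuming a strictly decreasing weighted energy for the linearization and a non-characteristic boundary. These conditions are sufficient ones, and they leave open which systems can be stabilized.

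A natural candidate for the answer comes from the geometric control theory of Rauch and Taylor \cite{RT} and of Bardos, Lebeau and Rauch \cite{BLR}; see also Littman \cite{Littman} for equations with constant coefficients. If the whole boundary is controlled, it should suffice that all rays leave the domain, that is, that no group velocity vanishes. Two features of general first order systems stand in the way of a proof. A smooth closed boundary has characteristic points unless the spatial operator is elliptic. Moreover, the characteristic variety may contain straight lines, so that a continuum of tangential waves may share the same boundary frequency.

We show that the validity of the group velocity criterion depends on the curvature of the domain. Throughout, the coefficients are constant, there is no source term, and the controls act on the whole boundary and have finite energy. We assume a condition (R) on multiple eigenvalues, which covers systems of constant multiplicity, planar systems, and generic systems of at least four equations in $\R^3$. Theorem \ref{thm:main} establishes the criterion, in every dimension, on smooth convex domains of positive curvature. Theorem \ref{thm:flat} shows that in $\R^3$ it fails on every other smooth convex domain, and on the cube. To our knowledge both results are new.

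The proof of the criterion replaces the weight of \cite{HT} by a multiplier which, on the boundary, is proportional to the normal group velocity. Multipliers of this kind go back to Rellich \cite{Rellich} and H\"ormander \cite{Hor55}, and the commutator and compactness--uniqueness arguments around them are standard, cf.\ \cite{BLR}. The main work is to bound the resulting boundary term. We reduce it to the logarithmic derivative of an algebraic function, which stays uniformly integrable however degenerate the boundary is. The counterexample consists of stationary waves bound to the surface. It is inspired by Bitsadze's elliptic system, whose Dirichlet problem has infinitely many independent solutions \cite{Bitsadze}.

The results are stated in Section \ref{sec:results} and proved in Sections \ref{sec:proof} and \ref{sec:flat}. Section \ref{sec:app} applies them to the Euler equations and to generic systems.

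\section{Stabilizability of Multi-Dimensional Linear Hyperbolic Systems}\label{sec:results}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded convex domain with outer unit normal $\nu$. We call $\Omega$ \emph{strongly convex} if $\partial\Omega$ is of class $C^\infty$ and all its principal curvatures are positive. We consider
\begin{equation}\label{eq:sys}
\partial_tw+\sum_{k=1}^dA^{(k)}\partial_{x_k}w=0\quad\text{in }(0,T)\times\Omega,\qquad w(0)=w_0,
\end{equation}
with constant real symmetric $n\times n$ matrices $A^{(k)}$. The pencil matrix is $A(\xi)=\sum_k\xi_kA^{(k)}$, and we write $A(\partial)=\sum_kA^{(k)}\partial_{x_k}$ and $D=-i\partial$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ denote the $L^2$ norm and scalar product on $\Omega$, $\R^d$ or $\partial\Omega$, according to the context.

On $\partial\Omega$ let $W=|A(\nu)|^{1/2}$, and let $E_\pm$ be the orthogonal projectors onto the positive and negative spectral subspaces of $A(\nu)$. For a function $w$ with a trace we put
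\begin{equation}\label{eq:q}
q=(E_+-E_-)Ww,\qquad q_\pm=E_\pm q .
\end{equation}
Then $A(\nu)w=Wq$ and $w^TA(\nu)w=|q_+|^2-|q_-|^2$. Thus $q_+$ and $q_-$ are the outgoing and incoming characteristic variables, normalized by their energy flux. The control is $q_-$.

\begin{defi}
A \emph{solution} of \eqref{eq:sys} on $[0,T]$ is a function $w\in C([0,T];L^2(\Omega))$, together with $q=q_++q_-\in L^2((0,T)\times\partial\Omega)$, such that
\begin{equation}\label{eq:weak}
(w(t),v)-(w_0,v)=\int_0^t\big[(w,A(\partial)v)-(q,Wv)\big]\dd s
\end{equation}
for all $v\in C^\infty(\R^d;\R^n)$ and $0\le t\le T$. The system is \emph{stabilizable in $\Omega$} if every $w_0\in L^2(\Omega)$ admits a solution, defined for all $t\geq0$, with
\[
\int_0^\infty\big(\|w\|^2+\|q\|^2\big)\dd t<\infty .
\]
\end{defi}

No feedback structure is imposed in this notion of stabilizability. A solution of class $H^1$ satisfies \eqref{eq:weak} with $q$ given by \eqref{eq:q}. It also satisfies, with equality, the energy inequality
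\begin{equation}\label{eq:energy}
\|w(t_2)\|^2+\int_{t_1}^{t_2}\|q_+\|^2\dd t\le\|w(t_1)\|^2+\int_{t_1}^{t_2}\|q_-\|^2\dd t,\qquad 0\le t_1\le t_2 .
\end{equation}
By a \emph{strictly dissipative feedback} we mean any rule, possibly nonlocal or nonlinear, which guarantees
\begin{equation}\label{eq:feedback}
\|q_-(t)\|\le\kappa\|q_+(t)\|\quad\text{for a.e.\ }t,\qquad\text{with a constant }0\le\kappa<1 .
\end{equation}
This is the strict form of the feedback inequality of \cite{HT} with constant weight. The next lemma, proved in Section \ref{sec:decay}, provides solutions for the simplest such feedback.

\begin{lem}\label{lem:exist}
There is a contraction semigroup $S(t)$ on $L^2(\Omega)$ such that, for every $w_0$, the function $S(t)w_0$ is a solution with $q_-=0$ which satisfies \eqref{eq:energy}.
\end{lem}

We turn to the conditions on the coefficients. A point $(\tau_0,\xi_0)\in\R\times(\R^d\setminus\{0\})$ is \emph{characteristic} if $\tau_0$ is an eigenvalue of $A(\xi_0)$.

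\begin{defi}\label{def:reg}
A characteristic point $(\tau_0,\xi_0)$ is \emph{regular} if near $\xi_0$ there are real analytic functions $\lambda_i$ and real analytic nonzero orthogonal projectors $\Pi_i$, with $\Pi_i\Pi_j=0$ for $i\ne j$, such that
\[
A(\xi)\Pi_i(\xi)=\lambda_i(\xi)\Pi_i(\xi),\qquad\lambda_i(\xi_0)=\tau_0,\qquad\ran\sum_i\Pi_i(\xi_0)=\ker(A(\xi_0)-\tau_0).
\]
The vectors $\nabla\lambda_i(\xi_0)$ are then its \emph{group velocities}. The point is \emph{unruled} if $\tau_0\neq0$ and there is no unit vector $e$ with $\det(A(\xi_0+\sigma e)-\tau_0)=0$ for all $\sigma\in\R$. Our assumption is:
\begin{equation}
\text{every characteristic point is regular or unruled.}\tag{R}
\end{equation}
\end{defi}

\begin{rem}
Regularity is the geometric regularity of M\'etivier and Zumbrun \cite{MZ}. All points are regular if the eigenvalues have constant multiplicity. The same is true for every system with $d=2$, by homogeneity and Rellich's theorem on analytic families of symmetric matrices \cite[Section II.6]{Kato}. Unruled points may have any multiplicity, so (R) allows conical crossings. By Proposition \ref{prop:generic}, (R) is generic for $d=3$ and $n\geq4$.
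\end{rem}

\begin{defi}
A \emph{standing wave} is a pair of nonzero vectors $\xi\in\R^d$, $\br\in\R^n$ with
\[
A(\xi)\br=0\qquad\text{and}\qquad A^{(k)}\br\in\ran A(\xi)\quad\text{for }k=1,\dots,d .
\]
\end{defi}

Under (R), there is a standing wave if and only if some group velocity vanishes. Indeed, the $\lambda_i$ are homogeneous of degree one, so $\xi_0\cdot\nabla\lambda_i(\xi_0)=\tau_0$, and a group velocity can vanish only if $\tau_0=0$. Characteristic points with $\tau_0=0$ are regular by (R). Differentiation at such a point gives
\[
A^{(k)}\Pi_i+A(\xi_0)\,\partial_{\xi_k}\Pi_i=(\partial_{\xi_k}\lambda_i)\,\Pi_i .
\]
Hence, for $\br\in\ker A(\xi_0)$, the component of $A^{(k)}\br$ orthogonal to $\ran A(\xi_0)$ is $\sum_i(\partial_{\xi_k}\lambda_i)\Pi_i\br$, and the claim follows.

We can now state the main results.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^d$ be strongly convex and assume (R). Then the following statements are equivalent.
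\begin{enumerate}[(i)]
\item There is no standing wave.
\item For every $\kappa\in[0,1)$ there are $C_1,C_2>0$ such that all solutions which satisfy \eqref{eq:energy} and \eqref{eq:feedback} obey $\|w(t)\|\le C_1e^{-C_2t}\|w_0\|$.
\item There is a $T>0$ such that, for all $w_0,w_1\in L^2(\Omega)$, some solution on $[0,T]$ has $w(0)=w_0$ and $w(T)=w_1$.
\item The system is stabilizable in $\Omega$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:flat}
There is a system \eqref{eq:sys} with $d=3$ and $n=8$ which has only regular characteristic points, has no standing wave, and has the following property. Let $\Omega\subset\R^3$ be bounded and convex. Suppose that $\partial\Omega$ is of class $C^\infty$ near a point at which the $x_3$-direction is tangent and has normal curvature zero. Then the system is not stabilizable in $\Omega$.
\end{thm}

By Theorem \ref{thm:main}, the feedback $q_-=0$ stabilizes this system exponentially in a ball. It is stabilizable neither in the cube $(0,1)^3$ nor in the strictly convex domain $\{x_1^2+x_2^2+x_3^4<1\}$. Rotating the system so as to fit a given domain, we obtain a characterization.

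\begin{cor}
Let $\Omega\subset\R^3$ be bounded and convex with $C^\infty$ boundary. Then $\Omega$ is strongly convex if and only if every system \eqref{eq:sys} which satisfies (R) and has no standing wave is stabilizable in $\Omega$.
\end{cor}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The core of the proof is a stationary estimate which is uniform in the time frequency $\tau$. We denote the surface measure of $\partial\Omega$ by $\mathrm dS$.

\begin{prop}\label{prop:stat}
Let $\Omega$ be strongly convex, assume (R), and suppose that there is no standing wave. Then there is a constant $C$ with the following property. If $\tau\in\R$, if $u,f\in L^2(\R^d;\CC^n)$ vanish outside $\Omega$, and if $q\in L^2(\partial\Omega;\CC^n)$ satisfies
\begin{equation}\label{eq:stat}
(A(D)-\tau)u=F:=f+Wq\dd S\qquad\text{in }\mathcal D'(\R^d),
\end{equation}
then $\|u\|\le C(\|f\|+\|q\|)$.
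\end{prop}

We first fix the notation. Let $N=\|u\|+\|f\|+\|q\|$. The parameter $h$ runs through the powers of $2$ not exceeding a small power $h_0$ of $2$, and $\omega=h\tau$. The constants implied by $\lesssim$ do not depend on $\tau,u,f,q,h,h_0$. For a symbol $a=\sum_l\phi_l(x)b_l(\omega,\xi)$ we put $\Op(a)=\sum_l\phi_l(x)b_l(h\tau,hD)$.

We write $\cO(h^s)$ for an operator with a continuous kernel which is bounded, for every $K$, by $C_Kh^{s-d}(1+|x-y|/h)^{-K}$. Let $b\in C_c^\infty(\R^{1+d})$, and let $\phi$ be smooth with bounded first and second derivatives. Then $\Op(b)=\cO(1)$, and Taylor's formula in the kernel gives
\begin{equation}\label{eq:comm}
i[\Op(b),\phi]=h\Op(\nabla\phi\cdot\nabla_\xi b)+\cO(h^2).
\end{equation}
For $Q=\cO(1)$, Schur's test gives
\begin{equation}\label{eq:schur}
\|Qu\|\lesssim\|u\|,\qquad\|Qu\|_{L^2(\partial\Omega)}\lesssim h^{-1/2}\|u\|,\qquad\|QF\|\lesssim h^{-1/2}N .
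\end{equation}

By strong convexity there is a real $\rho\in C_c^\infty(\R^d)$ such that
\begin{equation}\label{eq:rho}
\nabla^2\rho\ge c\,\Id>0\ \text{ near }\overline\Omega,\qquad\nabla\rho\ \text{ is parallel to $\nu$ on }\partial\Omega .
\end{equation}
For instance, if $0\in\Omega$, take a regularized maximum of the squared gauge function of $\Omega$ and $\frac14+c'|x|^2$ with $c'>0$ small, and cut it off far from $\Omega$.

Fix a characteristic point $z_0=(\tau_0,\xi_0)$ with $1\le|z_0|\le2$. Let $\cU\subset\R^{1+d}$ be the ball about $z_0$ of a small radius $r\le|\xi_0|/20$, and let $\chi_1\in C_c^\infty(\cU)$. We use two types of multipliers.
\begin{enumerate}[(I)]
\item If $z_0$ is regular, let $(\lambda,\Pi)$ be one of the pairs $(\lambda_i,\Pi_i)$, and put $\vartheta(\xi)=(\xi\cdot\xi)^{1/2}$. We take $r$ so small that $\lambda$, $\Pi$ and $\vartheta^{\pm1}$ extend holomorphically to the complex ball of radius $6r$ about $\xi_0$. We set
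\[
p(\omega,\xi)=\frac{\lambda(\xi)-\omega}{\vartheta(\xi)},\qquad a=\chi_1\,\big(\nabla\rho(x)\cdot\nabla_\xi p\big)\,\Pi .
\]
\item If $z_0$ is unruled, we take $r\le|\tau_0|/2$ and set $a=\chi_1\,(x\cdot\xi_0)\,\Id$.
\end{enumerate}
Only those $h$ with $|\omega|\le3$ contribute to the sums below.

\subsection{Estimating the Boundary Term}
The aim of this subsection is the following bound. A direct use of \eqref{eq:schur} would lose a factor $h^{-1/2}$ in each term.

\begin{lem}\label{lem:boundary}
If $r$ is small enough, then in both cases (I) and (II)
\[
\sum_h\big|(\Op(a)u,Wq)_{L^2(\partial\Omega)}\big|\lesssim\|q\|\,N .
\]
\end{lem}

We begin with estimates on a single line in frequency space. Let $e$ be a unit vector, $\eta\perp e$, and $\zeta(\sigma)=\eta+\sigma e$. Suppose that $(\omega,\zeta(\sigma))\in\cU$ for some real $\sigma$. Put
\[
\sigma_0=\xi_0\cdot e,\qquad U=\{\sigma\in\CC:|\sigma-\sigma_0|<4r\}.
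\]
The real $\sigma$ with $(\omega,\zeta(\sigma))\in\cU$ satisfy $|\sigma-\sigma_0|<r$, and $|\zeta(\sigma)-\xi_0|<5r$ on $U$. We regard symbols as functions of $\sigma$ along this line, so that $p'=e\cdot\nabla_\xi p$. The area measure on $\CC$ is denoted by $\mathrm dm$. In the next two lemmas the constants are uniform in $(\omega,\eta,e)$.

\begin{lem}\label{lem:log}
In case (I), either $p\equiv0$ on $U$, or $\int_U|p'/p|\dd m\lesssim1$.
\end{lem}

\begin{proof}
The holomorphic extensions of $\lambda$ and $\vartheta$ are continuous roots of monic polynomials with polynomial coefficients. Hence they are semialgebraic maps of the real and imaginary parts of their argument. Consider the sets
\[
\{\sigma\in I:\ \im(\bar cp(\sigma))=0\},
\]
where $|c|=1$ and $I$ is a horizontal or vertical chord of $U$. They form a semialgebraic family with parameters $(\omega,\eta,e,c,I)$. The number of connected components in such a family is bounded by a constant $N_0$; see \cite[Chapters 2 and 9]{BCR} for these facts.

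Let $p\not\equiv0$ and fix $I$. The real analytic function $\im(\bar cp)$ vanishes identically on $I$ for at most one pair $\pm c$. For all other $c$ it has at most $N_0$ zeros. So, away from the zeros of $p$, the function $\arg p$ takes almost every value modulo $\pi$ at most $N_0$ times on $I$. Its variation is therefore at most $\pi N_0$. By the Cauchy--Riemann equations $|p'/p|=|\nabla\arg p|$. Integration over both families of chords gives the claim.
\end{proof}

For an entire function $Z$ with values in $\CC^n$ we put
\[
[Z]^2=\int_{|\sigma|<3}|Z|^2\dd m,\qquad[Z]_-^2=\int_{|\sigma|<3,\ \im\sigma<0}|\im\sigma|\,|Z|^2\dd m .
\]

\begin{lem}\label{lem:line}
Let $\eps=|\eta|+|\omega|+h^{1/2}$ and $W_e=|A(e)|^{1/2}$. Let $M=p'\Pi$ or $M=h^{1/2}\Pi$ in case (I), and $M=\Id$ in case (II). Let $Y,\Phi_0,\Phi_1,G_0,G_1$ be entire functions with
\[
(A(\zeta(\sigma))-\omega)Y=\Phi:=\Phi_0+W_e\Phi_1,
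\]
and put $G=G_0+W_eG_1$. If $r$ is small enough, then
\begin{equation}\label{eq:line}
\Big|\int_\R\chi_2\,G^*MY\dd\sigma\Big|\lesssim\Lambda:=\big([G_0]+\eps^{1/2}[G_1]\big)\big(h^{1/2}[Y]_-+[\Phi_0]_-+\eps^{1/2}[\Phi_1]_-\big),
\end{equation}
uniformly for $\chi_2$ in a bounded subset of $C_c^\infty(\cU)$.
\end{lem}

\begin{proof}
The function $\varphi(\sigma)=G(\bar\sigma)^*M(\sigma)Y(\sigma)$ is holomorphic in $U$. We claim that
\begin{equation}\label{eq:point}
|\varphi(\sigma)|\lesssim\gamma^{-n-4}\Lambda\qquad\text{if }|\sigma-\sigma_0|<2r\text{ and }\gamma:=-\im\sigma>0 .
\end{equation}
This suffices, by the usual argument for boundary values of holomorphic functions \cite[Section 3.1]{Hor}. Indeed, $\sigma\mapsto\chi_2(\omega,\zeta(\sigma))$ has an extension $\tilde\chi_2$ with compact support in $\{|\sigma-\sigma_0|<2r\}$ and with $|\bar\partial\tilde\chi_2|\lesssim|\im\sigma|^{n+4}$. By Stokes' formula, the left side of \eqref{eq:line} equals $2|\int_{\im\sigma<0}\varphi\,\bar\partial\tilde\chi_2\dd m|$.

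To prove \eqref{eq:point}, let $\Delta\subset U$ be the closed disc of radius $\gamma/2$ about $\sigma$. For entire $Z$ the mean value inequality gives
\begin{equation}\label{eq:mean}
\sup_U|Z|\lesssim[Z],\qquad\sup_\Delta|Z|\lesssim\gamma^{-2}[Z]_- .
\end{equation}

\emph{Case (I).} Let $\delta=\sup_U|p|$. On $U$ we have
\begin{equation}\label{eq:gain}
|p'|\lesssim\eps,\qquad|\Pi A(e)|+|A(e)\Pi|\lesssim\delta+\eps .
\end{equation}
This is trivial if $|\eta|\ge|\xi_0|/2$. Otherwise $|\sigma|\geq|\xi_0|/2$ on $U$, and \eqref{eq:gain} follows from the identities
\[
\sigma p'=-\eta\cdot\nabla_\xi p-\omega\,\partial_\omega p,\qquad\sigma\Pi A(e)=\Pi\big(\vartheta p+\omega-A(\eta)\big),
\]
and the analogous one for $A(e)\Pi$. The first of these is Euler's identity for $p$, which is homogeneous of degree zero in $(\omega,\xi)$. Since $W_e^2=A(e)\operatorname{sign}A(e)$, we have $|\Pi W_e|^2=|\Pi W_e^2\Pi^*|\le|\Pi A(e)|\,|\Pi|$, and likewise for $W_e\Pi$. Thus
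\[
|\Pi W_e|+|W_e\Pi|\lesssim(\delta+\eps)^{1/2}.
\]
Put $X=h^{1/2}[Y]_-+[\Phi_0]_-+(\delta+\eps)^{1/2}[\Phi_1]_-$. By \eqref{eq:mean},
\begin{equation}\label{eq:XG}
\sup_\Delta\big(h^{1/2}|Y|+|\Pi\Phi|\big)\lesssim\gamma^{-2}X,\qquad|G(\bar\sigma)^*\Pi(\sigma)|\lesssim[G_0]+(\delta+\eps)^{1/2}[G_1].
\end{equation}
The equation for $Y$ gives $\vartheta p\,\Pi Y=\Pi\Phi$. We deduce from it that
\begin{equation}\label{eq:MY}
|MY(\sigma)|\lesssim\gamma^{-4}\frac{\eps}{\delta+\eps}\,X .
\end{equation}
By \eqref{eq:gain}, the oscillation of $p$ on $U$ is at most $C_0\eps$ for some $C_0\geq1$.

Suppose first that $\delta\ge2C_0\eps$. Then $|p|\ge\delta/2$ on $U$. Both $p'$ and $h^{1/2}$ are $O(\eps)$, so $|MY|\lesssim(\eps/\delta)|\Pi\Phi|$, which gives \eqref{eq:MY}.

Suppose next that $\delta<2C_0\eps$, so that $\eps/(\delta+\eps)$ is bounded below. For $M=h^{1/2}\Pi$ the bound \eqref{eq:MY} is contained in \eqref{eq:XG}. For $M=p'\Pi$ it is trivial if $p\equiv0$. Otherwise we apply the mean value inequality to the holomorphic function $MY=(p'/p)\,\Pi\Phi/\vartheta$ and use Lemma \ref{lem:log}:
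\[
|MY(\sigma)|\lesssim\gamma^{-2}\sup_\Delta|\Pi\Phi|\int_U|p'/p|\dd m\lesssim\gamma^{-4}X .
\]
This proves \eqref{eq:MY}. Since $M=\Pi M$, we bound $\varphi$ by the product of \eqref{eq:MY} and the second estimate in \eqref{eq:XG}. Assigning one factor $(\eps/(\delta+\eps))^{1/2}$ to each of the two, we obtain \eqref{eq:point}.

\emph{Case (II).} Here $\eps\ge|\tau_0|/2$. The polynomial $\det(A(\xi_0+\sigma e)-\tau_0)$ is nonzero for every $e$ in the compact unit sphere. Hence, if $r$ is small, the coefficient vector of
\[
\det(A(\zeta(\sigma))-\omega)=c_0\prod_{l=1}^{n'}(\sigma-\sigma_l),\qquad n'\le n,
\]
is bounded away from zero. So is $|c_0|\prod_l(1+|\sigma_l|)$. Choose a circle about $\sigma$, with radius in $[\gamma/4,\gamma/2]$, whose distance from every root is at least $\gamma/(8n+8)$. On this circle the modulus of the determinant is $\gtrsim\gamma^n$. Cramer's rule and the maximum principle give $|Y(\sigma)|\lesssim\gamma^{-n}\sup_\Delta|\Phi|$. Now \eqref{eq:point} follows from \eqref{eq:mean}.
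\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boundary}]
\emph{Step 1: decomposition into caps.} For each $h$ choose a maximal $h^{1/2}$-separated set of points $y_j\in\partial\Omega$. The balls $B_j=B(y_j,4h^{1/2})$ have bounded overlap. By a \emph{bump} at $y_j$ we mean a smooth function $\alpha$ supported in $B_j$ with $|\alpha|\lesssim1$ and $|\nabla\alpha|\lesssim h^{-1/2}$. Choose real bumps $\alpha_j$ supported in $B(y_j,2h^{1/2})$ with $\sum_j\alpha_j=1$ on $\partial\Omega$, and real bumps $\beta_j$ equal to $1$ on $B(y_j,3h^{1/2})$.

The kernel of $\sum_j\alpha_j\Op(a)(1-\beta_j)$ vanishes for $|x-y|<h^{1/2}$, so this operator is $\cO(h^2)$. By \eqref{eq:schur} it contributes $\lesssim\|u\|\|q\|$ in total. It remains to estimate the terms $(\alpha_j\Op(a)\beta_ju,Wq)_{L^2(\partial\Omega)}$.

Let $e=-\nu(y_j)$, and complete $e^1=e$ to an orthonormal basis $e^1,\dots,e^d$. In case (I) we write
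\[
\nabla\rho\cdot\nabla_\xi p=\sum_l(e^l\cdot\nabla\rho)(e^l\cdot\nabla_\xi p).
\]
By \eqref{eq:rho}, $e^l\cdot\nabla\rho(y_j)=0$ for $l\ge2$. Hence $h^{-1/2}\alpha_j\,e^l\cdot\nabla\rho$ is a bump for these $l$. In both cases, therefore, $\alpha_ja$ is a sum of at most $d$ terms $\alpha\chi_2M$, where $\alpha$ is a real bump and $\chi_2$, $M$ are as in Lemma \ref{lem:line}.

Write $x=y_j+x'+se$ with $x'\perp e$. Near $y_j$ the domain is given by $s>\psi(x')$, where $0\le\psi\lesssim h$ and $|\nabla\psi|\lesssim h^{1/2}$ for $|x'|\leq8h^{1/2}$. For a function or measure $v$ supported in $B_j$ let
\[
\mathcal Fv(\eta,\sigma)=\int e^{-i(x'\cdot\eta+s\sigma)/h}\,v ,
\]
which is entire in $\sigma$. By \eqref{eq:stat}, the functions
\begin{gather*}
Y=\mathcal F(\beta_ju),\qquad G_0=\mathcal F\big(\alpha(W-W_e)q\dd S\big),\qquad G_1=\mathcal F(\alpha q\dd S),\\
\Phi_0=h\,\mathcal F\big(\beta_jf-iA(\nabla\beta_j)u+\beta_j(W-W_e)q\dd S\big),\qquad\Phi_1=h\,\mathcal F(\beta_jq\dd S)
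\end{gather*}
satisfy the hypothesis of Lemma \ref{lem:line}. Parseval's formula and that lemma give
\[
\big|(\alpha\Op(\chi_2M)\beta_ju,Wq)_{L^2(\partial\Omega)}\big|=(2\pi h)^{-d}\Big|\iint\chi_2\,G^*MY\dd\sigma\dd\eta\Big|\lesssim h^{-d}\int_{|\eta|\le3}\Lambda\dd\eta .
\]
We shall prove three bounds. In the first, $v\in L^2(\Omega)$ and $|v_{h,j}|\lesssim|v|\mathbf 1_{B_j\cap\Omega}$. In the other two, $\alpha=\alpha_{h,j}$ is any family of bumps.
\begin{align}
\sum_{h,j}h^{-d}\int[\mathcal Fv_{h,j}]_-^2\dd\eta&\lesssim\|v\|^2,\label{eq:S1}\\
\sum_{h,j}h^{1-d}\int\big[\mathcal F(\alpha(W-W_e)q\dd S)\big]^2\dd\eta&\lesssim\|q\|^2,\label{eq:S2}\\
\sum_{h,j}h^{1-d}\int_{|\eta|\le3}\eps\,\big[\mathcal F(\alpha q\dd S)\big]^2\dd\eta&\lesssim\|q\|^2.\label{eq:S3}
\end{align}
They imply the lemma by the Cauchy--Schwarz inequality. To see this, give the weight $h^{(1-d)/2}$ to the first factor of $\Lambda$ and the weight $h^{-(1+d)/2}$ to the second. Then use $[\,\cdot\,]_-\lesssim[\,\cdot\,]$, and apply \eqref{eq:S1} to $\beta_ju$ and to $h^{1/2}(\beta_jf-iA(\nabla\beta_j)u)$.

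\emph{Step 2: proof of \eqref{eq:S1}.} On $B_j\cap\Omega$ the depth $\ell=s-\psi(x')$ lies between $\dist(x,\partial\Omega)$ and $2\dist(x,\partial\Omega)$. Let $\im\sigma=-\gamma<0$. We use Plancherel's theorem in $x'$, and the inequalities of Minkowski and Cauchy--Schwarz in $\ell$:
\begin{align*}
\int|\mathcal Fv_{h,j}(\eta,\sigma)|^2\dd\eta&\lesssim h^{d-1}\Big(\int_0^\infty e^{-\gamma\ell/h}\|v_{h,j}(\cdot,\psi+\ell)\|_{L^2(\mathrm dx')}\dd\ell\Big)^2\\
&\lesssim\frac{h^d}\gamma\int_{B_j\cap\Omega}\Big(\frac{\gamma\ell}h\Big)^{1/2}e^{-\gamma\ell/h}|v|^2\dd x .
\end{align*}
Multiplying by $\gamma$ and integrating over $\sigma$, we find
\[
h^{-d}\int[\mathcal Fv_{h,j}]_-^2\dd\eta\lesssim\int_{B_j\cap\Omega}\min\big\{(\ell/h)^{1/2},\,h/\ell\big\}\,|v|^2\dd x .
\]
The weights on the right have a bounded sum over $j$ and dyadic $h$. This proves \eqref{eq:S1}.

\emph{Step 3: proof of \eqref{eq:S2} and \eqref{eq:S3}.} It suffices to prove both bounds for fixed $\sigma$, uniformly in $|\sigma|<3$. The function $\mathcal F(\alpha g\dd S)(\eta,\sigma)$ is the Fourier transform of $\alpha'g$ in the coordinates $x'$, evaluated at $\eta/h$, where
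\[
\alpha'=\alpha\,e^{-i\sigma\psi/h}(1+|\nabla\psi|^2)^{1/2},\qquad|\alpha'|\lesssim1,\quad|\nabla\alpha'|\lesssim h^{-1/2}.
\]
Hence
\begin{equation}\label{eq:planch}
h^{1-d}\int|\mathcal F(\alpha g\dd S)|^2\dd\eta\lesssim\|g\|^2_{L^2(B_j\cap\partial\Omega)} .
\end{equation}
Positive semidefinite matrices satisfy $|X_1^{1/4}-X_2^{1/4}|\le|X_1-X_2|^{1/4}$ \cite[Theorem X.1.1]{Bhatia}. As $W=(A(\nu)^2)^{1/4}$, we get $|W-W_e|\lesssim h^{1/8}$ on $B_j\cap\partial\Omega$. So \eqref{eq:planch} implies \eqref{eq:S2}. It also takes care of the part $|\omega|+h^{1/2}$ of $\eps$ in \eqref{eq:S3}, because the sum of $h|\tau|+h^{1/2}$ over all $h\le h_0$ with $h|\tau|\le3$ is bounded.

For the part $|\eta|$ we define
\[
T_hq=\Big(h^{(1-d)/2}\,|\eta|^{1/2}\,\mathbf 1_{|\eta|\le3}\,\mathcal F(\alpha_{h,j}q\dd S)\Big)_j\in\ell^2\big(L^2(\mathrm d\eta)\big).
\]
Plancherel's theorem gives
\[
\|T_hq\|^2\lesssim\sum_jh\|\alpha'q\|\,\|\nabla(\alpha'q)\|\lesssim h^{1/2}\|q\|^2+h\|q\|\,\|q\|_{H^1(\partial\Omega)} .
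\]
The adjoint $T_h^*$ produces a sum over $j$ of bumps multiplied by functions of $x'$ with frequencies at most $3/h$. Its norm as a map into $H^1(\partial\Omega)$ is therefore $\lesssim h^{-1}$, and so $\|T_hq\|\lesssim h^{-1}\|q\|_{H^{-1}(\partial\Omega)}$. Decompose $q=\sum_{k\ge0}q^k$ orthogonally, with $q^k$ in the spectral subspace of $(1-\Delta_{\partial\Omega})^{1/2}$ for the interval $[2^k,2^{k+1})$. The two bounds give
\[
\|T_hq^k\|\lesssim\min\big\{(2^kh)^{1/4},(2^kh)^{-1}\big\}\,\|q^k\| .
\]
Young's inequality for sequences yields $\sum_h\|T_hq\|^2\lesssim\|q\|^2$. This completes the proof of \eqref{eq:S3}.
\end{proof}

\subsection{Estimating the Interior Energy}
\begin{proof}[Proof of Proposition \ref{prop:stat}]
We show that every $z_0$ with $1\le|z_0|\le2$ has a neighborhood $\cU$ such that, for real $\chi\in C_c^\infty(\cU)$,
\begin{equation}\label{eq:local}
\sum_h\|\Op(\chi)u\|^2\lesssim(\|f\|+\|q\|)N+h_0^{1/2}N^2 .
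\end{equation}
By \eqref{eq:stat} we have $(A(hD)-\omega)u=hF$. If $A(\xi_0)-\tau_0$ is invertible and $\cU$ is small, this gives $\Op(\chi)u=\cO(h)F$. Then $\|\Op(\chi)u\|^2\lesssim hN^2$ by \eqref{eq:schur}, and \eqref{eq:local} follows.

For the symbols (I) and (II) we have
\begin{equation}\label{eq:pair}
\sum_h|(\Op(a)u,F)|\lesssim(\|f\|+\|q\|)N .
\end{equation}
The boundary part of this bound is Lemma \ref{lem:boundary}. The part containing $f$ follows from Parseval's formula, because each $(\tau,\xi)$ satisfies $(h\tau,h\xi)\in\cU$ for a bounded number of $h$.

\emph{Regular points.} Near $z_0$, the matrix $A(\xi)-\omega$ is invertible on the range of $\Id-\sum_i\Pi_i$. That component of $\Op(\chi)u$ is handled as above. It remains to consider $z=\Op(\chi\Pi)u$ for one pair $(\lambda,\Pi)$.

At $z_0$ we have $\nabla_\xi p=\nabla\lambda/|\xi_0|$, which is nonzero since there is no standing wave. We may thus assume $|\nabla_\xi p|\ge c>0$ on $\cU$. Let $\tilde p\in C_c^\infty(\cU)$ be real and equal to $p$ near the support of $\chi$. Put
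\[
P=\Op(\tilde p),\qquad P_k=\Op(\partial_{\xi_k}\tilde p),\qquad H=\sum_k(\partial_k\rho)P_k .
\]
By \eqref{eq:comm},
\[
i[P,H]=h\sum_{k,l}P_k(\partial_k\partial_l\rho)P_l+\cO(h^2),\qquad H^*=H+\cO(h).
\]
Moreover $([P,H]z,z)=(Hz,Pz)-(Pz,H^*z)$, and $Pz=h\Op(\chi\Pi/\vartheta)F$. Let $a$ be the symbol (I) with $\chi_1=\chi^2/\vartheta$. Then $\Op(\chi\Pi/\vartheta)H\Op(\chi\Pi)=\Op(a)+\cO(h)$, and the same holds with $H^*$ in place of $H$. Using \eqref{eq:schur}, we conclude that
\[
\sum_{k,l}\big((\partial_k\partial_l\rho)P_lz,P_kz\big)\le2|(\Op(a)u,F)|+Ch^{1/2}N^2 .
\]
As $u$ vanishes outside $\Omega$, the $L^2$ norm of $P_kz$ outside a fixed neighborhood of $\overline\Omega$ is $\lesssim h\|u\|$. By \eqref{eq:rho} and the lower bound for $|\nabla_\xi p|$, the left side is at least $c\|z\|^2-Ch^2N^2$. Therefore
\begin{equation}\label{eq:z}
\|z\|^2\lesssim|(\Op(a)u,F)|+h^{1/2}N^2 ,
\end{equation}
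and \eqref{eq:pair} gives \eqref{eq:local}.

\emph{Unruled points.} Let $z=\Op(\chi)u$, which is a Schwartz function, and let $a$ be the symbol (II) with $\chi_1=\chi^2$. We have $i[A(D)-\tau,\,x\cdot\xi_0]=A(\xi_0)$ and $(A(D)-\tau)z=\Op(\chi)F$. In the same way as before,
\[
|(A(\xi_0)z,z)|\le2|(\Op(a)u,F)|+Ch^{1/2}N^2 .
\]
On $\cU$ the matrices $A(\xi_0)-\tau_0$ and $A(\xi)-\omega$ differ by at most $|\tau_0|/2$ if $r$ is small. Hence
\[
\|(A(\xi_0)-\tau_0)z\|\le\tfrac12|\tau_0|\,\|z\|+h\|\Op(\chi)F\|\le\tfrac12|\tau_0|\,\|z\|+Ch^{1/2}N .
\]
These two estimates give \eqref{eq:z}, and hence \eqref{eq:local}.

\emph{Conclusion.} Choose finitely many such $\chi$ whose squares sum to at least $1$ on the shell $\{1\le|(\omega,\xi)|\le2\}$. Add the estimates \eqref{eq:local} and fix $h_0$ small enough to absorb $h_0^{1/2}\|u\|^2$. We obtain
\begin{equation}\label{eq:low}
\|u\|^2\lesssim\|f\|^2+\|q\|^2+\int_{\{\xi:\,|(\tau,\xi)|\le1/h_0\}}|\hat u(\xi)|^2\dd\xi .
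\end{equation}
Suppose that the proposition fails. Then there are solutions of \eqref{eq:stat} with $\|u_k\|=1$ and $\|f_k\|+\|q_k\|\to0$. By \eqref{eq:low}, $|\tau_k|\le1/h_0$ for large $k$. Along a subsequence, $\tau_k\to\tau$ and $u_k\rightharpoonup u$. The functions $\hat u_k$ converge pointwise and boundedly, so \eqref{eq:low} shows that $u\ne0$. On the other hand $(A(\xi)-\tau)\hat u(\xi)=0$ for all $\xi$.

This is a contradiction, because the polynomial $\det(A(\xi)-\tau)$ is not identically zero. For $\tau\ne0$ we see this at $\xi=0$. For $\tau=0$, the zeros of the determinant near a characteristic point $(0,\xi_0)$ lie on the hypersurfaces $\{\lambda_i=0\}$, where $\nabla\lambda_i\neq0$.
\end{proof}

\subsection{Decay and Controllability}\label{sec:decay}
\begin{proof}[Proof of Lemma \ref{lem:exist}]
We use the extension method of Phillips \cite{Phillips}. For $v\in H^1(\Omega)$, with boundary variables $q[v]$ given by \eqref{eq:q}, Green's formula says that
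\[
\big(v+A(\partial)v,\ \sqrt2\,q_-[v]\big)\longmapsto\big(v-A(\partial)v,\ \sqrt2\,q_+[v]\big)
\]
is an isometry from a subspace of $L^2(\Omega)\times E_-L^2(\partial\Omega)$ into $L^2(\Omega)\times E_+L^2(\partial\Omega)$. Extend it by continuity, and by zero on the orthogonal complement, to a partial isometry $\mathcal K$. For $g\in L^2(\Omega)$ define $w,f,q$ by $w+f=g$ and $(w-f,\sqrt2\,q)=\mathcal K(g,0)$. Then $q_-=0$.

The map $\mathcal K$ is a contraction, and it preserves scalar products with elements of the original subspace. These two facts give
\[
2(f,w)\ge\|q\|^2,\qquad(f,v)+(w,A(\partial)v)=(q,Wv)\quad\text{for all }v\in H^1(\Omega).
\]
In particular $f=A(\partial)w$ in $\Omega$. So $\mathcal L:w\mapsto f$ is a well defined accretive operator, and $\Id+\mathcal L$ is onto. Hence $-\mathcal L$ generates a contraction semigroup $S(t)$. For $w_0$ in the domain of $\mathcal L$, the last display gives \eqref{eq:weak} and \eqref{eq:energy}. Both extend to all $w_0$ by linearity and density.
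\end{proof}

\noindent\emph{(i) implies (ii).} Let $(w,q)$ satisfy \eqref{eq:energy} and \eqref{eq:feedback}. Then $L(t)=\|w(t)\|^2$ is nonincreasing and
\begin{equation}\label{eq:diss}
\int_0^T\|q\|^2\dd t\le\frac{1+\kappa^2}{1-\kappa^2}\,\big(L(0)-L(T)\big).
\end{equation}
Let $\phi(t)=\sin(\pi t/T)$ on $[0,T]$, and extend $\phi$ and $w$ by zero. By \eqref{eq:weak},
\[
(\partial_t+A(\partial))(\phi w)=\phi'w-\phi Wq\dd S\qquad\text{in }\R^{1+d}.
\]
We take the Fourier transform in $t$ and apply Proposition \ref{prop:stat} at each frequency. Plancherel's theorem gives
\[
\int_0^T\phi^2L\dd t\le C\int_0^T\big(\phi'^2L+\|q\|^2\big)\dd t .
\]
With \eqref{eq:diss} it follows that $(T/2+C')L(T)\le(C''/T+C')L(0)$, where $C'$ and $C''$ do not depend on $T$. For large $T$ we obtain $L(T)\le\theta L(0)$ with $\theta<1$. Iteration proves (ii).

\medskip\noindent\emph{(i) implies (iii).} We use Russell's argument \cite{Russell}. Conditions (R) and (i) are unchanged when $A$ is replaced by $-A$. Let $\check S(t)$ be the semigroup of Lemma \ref{lem:exist} for $-A$. By what we have just shown, $\|S(T)\|<1$ and $\|\check S(T)\|<1$ for large $T$. For $g_0,g_1\in L^2(\Omega)$, the function $w(t)=S(t)g_0+\check S(T-t)g_1$ is a solution of \eqref{eq:sys}. The map
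\[
(g_0,g_1)\longmapsto(w(0),w(T))=\big(g_0+\check S(T)g_1,\ S(T)g_0+g_1\big)
\]
is invertible, which proves (iii).

\medskip\noindent\emph{Each of (ii) and (iii) implies (iv).} Under (ii), take $w=S(t)w_0$ and use \eqref{eq:diss}. Under (iii), take $w_1=0$ and continue the solution by zero.

\subsection{Necessity of the Criterion}
The following lemma holds for every system and every bounded convex domain.

\begin{lem}\label{lem:nec}
If the system is stabilizable in $\Omega$, then there is a constant $C$ with
\begin{equation}\label{eq:nec}
\|v\|_{L^2(\Omega)}\le C\big(\|A(\partial)v\|_{L^2(\Omega)}+\|Wv\|_{L^2(\partial\Omega)}\big)\qquad\text{for all }v\in C^\infty(\R^d;\CC^n).
\end{equation}
\end{lem}

\begin{proof}
It suffices to treat real $v$. Suppose that $\|v_k\|=1$ and $\|A(\partial)v_k\|+\|Wv_k\|\le1/k$. Given $w_0$, take a solution for which $w$ and $q$ are square integrable in time. By \eqref{eq:weak},
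\[
(w_0,v_k)=\int_0^\infty e^{-t/k}\Big[\frac1k(w,v_k)-(w,A(\partial)v_k)+(q,Wv_k)\Big]\dd t .
\]
The Cauchy--Schwarz inequality gives $|(w_0,v_k)|\le C(w_0)k^{-1/2}$. By the uniform boundedness principle, $k^{1/2}v_k$ is bounded in $L^2(\Omega)$. This contradicts $\|v_k\|=1$.
\end{proof}

\noindent\emph{(iv) implies (i).} Let $(\xi,\br)$ be a standing wave, and write $A^{(l)}\br=A(\xi)\br_l$. For $0\ne\phi\in C_c^\infty(\Omega)$ consider the wave packets
\[
v_k=e^{ik\xi\cdot x}\Big(\phi\,\br+\frac ik\sum_l(\partial_l\phi)\,\br_l\Big).
\]
They vanish on $\partial\Omega$ and satisfy $A(\partial)v_k=O(1/k)$, while $\|v_k\|$ does not tend to zero. So \eqref{eq:nec} fails. This completes the proof of Theorem \ref{thm:main}. \qed

\begin{rem}
For \eqref{eq:sys}, the LMI of \cite{HT} asks for a vector $\mathbf m$ with $A(\mathbf m)<0$. This excludes standing waves, since these satisfy $\br^TA(\mathbf m)\br=0$. The potential $\mathbf m\cdot x$ is monotone along all rays at once. In the proof above its role is taken by $\nabla\rho(x)\cdot\nabla\lambda(\xi)$, which depends on the wave. The first property in \eqref{eq:rho} makes this function monotone along rays, and the second makes the boundary term bounded. Strong convexity is what allows us to have both.
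\end{rem}

\section{Proof of Theorem \ref{thm:flat}}\label{sec:flat}
We identify $\CC^4$ with $\R^8$, so that Hermitian matrices become real symmetric ones. The system is given by the pencil
\begin{equation}\label{eq:example}
A(\xi)=\begin{pmatrix}
2\xi_3&\xi_1-i\xi_2&0&0\\
\xi_1+i\xi_2&-2\xi_3&\xi_1-i\xi_2&0\\
0&\xi_1+i\xi_2&0&\xi_3\\
0&0&\xi_3&0
\end{pmatrix}.
\end{equation}
Appendix \ref{app} shows that all characteristic points are regular and that there is no standing wave. We construct exact stationary solutions which violate \eqref{eq:nec}.

\subsection{The Geometry near the Flat Point}
A rotation by the angle $\theta$ about the $x_3$-axis conjugates \eqref{eq:example} by the unitary matrix $\operatorname{diag}(1,e^{i\theta},e^{2i\theta},e^{2i\theta})$. We may therefore assume that the given boundary point is the origin and that $\nu(0)=(0,1,0)$. Then $\Omega\subset\{x_2<0\}$. Near the origin, $\Omega$ is given by $x_2<-\psi(x_1,x_3)$, where $\psi$ is smooth and convex, and $\psi$, $\nabla\psi$, $\partial_3^2\psi$ vanish at $0$.

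The Hessian of $\psi$ is positive semidefinite, so $\partial_1\partial_3\psi(0)=0$. The function $\partial_3^2\psi\ge0$ has a minimum at $0$, so its gradient vanishes there. Taylor's formula now gives, near the origin,
\begin{equation}\label{eq:psi}
\psi\lesssim x_1^2+x_3^4,\qquad|\nu_3|\le|\partial_3\psi|\lesssim x_1^2+|x_3|^3 .
\end{equation}

\subsection{Stationary Surface Waves}
For small $h>0$ let $\ell=h^{2/5}$, $\eps=h/\ell=h^{3/5}$ and $X=(x_1/h,\,x_2/h,\,x_3/\ell)$. Fix a nonzero $b\in C_c^\infty((1,2)\times(-1,1))$. For $k=(k_1,k_3)$ put
\[
s=(k_1^2+4\eps^2k_3^2)^{1/2},\qquad\br(k)=\big(k_1-s,\ -2\eps k_3,\ 0,\ 2(k_1+s)\big)^T .
\]
Inserting the complex frequency $(k_1,-is,\eps k_3)$ into \eqref{eq:example}, one checks row by row that $A(k_1,-is,\eps k_3)\br(k)=0$. Therefore
\[
v(x)=\int b(k)\,e^{i(k_1X_1+k_3X_3)+sX_2}\,\br(k)\dd k
\]
is a smooth solution of $A(\partial)v=0$ in $\R^3$. On the support of $b$ we have $s\ge1$, and $k_1-s$ is $O(\eps^2)$ together with its derivatives. Integration by parts in $k$ gives, for every $K$,
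\begin{equation}\label{eq:vdecay}
\eps^{-1}(|v_1|+|v_2|)+|v_4|\le C_K(1+|X|)^{-K}\quad\text{for }x_2\le0,\qquad v_3=0 .
\end{equation}

As $h\to0$, the component $v_4$ converges pointwise in the variable $X$ to a function which does not vanish identically on $\{X_2<0\}$. By \eqref{eq:psi}, $\psi(hX_1,\ell X_3)/h\to0$. So each point of this half space eventually belongs to the rescaled domain. Fatou's lemma gives
\begin{equation}\label{eq:vlower}
\|v\|_{L^2(\Omega)}^2\ge c\,h^2\ell\qquad\text{for small }h .
\end{equation}

Let $\mathbf e_4$ be the fourth basis vector of $\CC^4$. From the last column of \eqref{eq:example} we get
\[
|W\mathbf e_4|^2=\mathbf e_4^*W^2\mathbf e_4\le|W^2\mathbf e_4|=|A(\nu)\mathbf e_4|=|\nu_3| .
\]
Hence $|Wv|^2\lesssim|v_1|^2+|v_2|^2+|\nu_3||v_4|^2$ on $\partial\Omega$. Outside a fixed neighborhood of the origin, \eqref{eq:vdecay} shows that $v$ is smaller than any power of $h$. Inside it we use \eqref{eq:psi} and \eqref{eq:vdecay}. Altogether
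\[
\|Wv\|_{L^2(\partial\Omega)}^2\lesssim h\ell\,(\eps^2+h^2+\ell^3)\lesssim h^{1/5}\,h^2\ell .
\]
Comparison with \eqref{eq:vlower} shows that \eqref{eq:nec} fails. By Lemma \ref{lem:nec}, the system is not stabilizable in $\Omega$. \qed

\section{Applications}\label{sec:app}
\subsection{Barotropic Euler Equations}
We linearize the barotropic Euler equations in $\R^d$, $d\ge2$, at a constant state with velocity $\overline v$ and sound speed $\overline a>0$. After the symmetrization used in \cite{HT}, the pencil is
\[
A(\xi)=(\overline v\cdot\xi)\,\Id+\overline a\begin{pmatrix}0&\xi^T\\\xi&0\end{pmatrix}.
\]
Its eigenvalues $\overline v\cdot\xi$ and $\overline v\cdot\xi\pm\overline a|\xi|$ have constant multiplicity, so (R) holds. The group velocities are $\overline v$ and $\overline v\pm\overline a\,\xi/|\xi|$. Theorem \ref{thm:main} gives the following result.

\begin{cor}
In a strongly convex domain, the linearized barotropic Euler equations are stabilizable if and only if $|\overline v|\notin\{0,\overline a\}$. In that case statements (ii) and (iii) of Theorem \ref{thm:main} hold.
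\end{cor}

By contrast, the largest eigenvalue of $A(\mathbf m)$ is $\overline v\cdot\mathbf m+\overline a|\mathbf m|$, so the LMI is feasible only for $|\overline v|>\overline a$. The corollary adds the whole subsonic range $0<|\overline v|<\overline a$, without friction and for data with arbitrary vorticity.

\subsection{Generic Systems in Three Dimensions}
\begin{prop}\label{prop:generic}
Let $d=3$ and $n\ge4$. For an open set of full measure of symmetric triples $(A^{(1)},A^{(2)},A^{(3)})$, condition (R) holds and there is no standing wave. For these systems, statements (ii)--(iv) of Theorem \ref{thm:main} hold in every strongly convex domain.
\end{prop}

\begin{proof}
We show that three semialgebraic sets of triples have positive codimension.

The first set consists of the triples with $\dim\ker A(\xi)\ge2$ for some $\xi\ne0$. For fixed $\xi$ this condition has codimension $3$, and the direction of $\xi$ depends on $2$ parameters.

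The second set consists of the triples with a standing wave. For fixed $(\xi,\br)$, the equations $A(\xi)\br=0$ and $\br^TA^{(k)}\br=0$, $k=1,2,3$, are $n+2$ independent linear conditions. The directions of $\xi$ and $\br$ depend on $n+1$ parameters.

The third set consists of the triples for which $\det(A(\xi+\sigma e)-\Id)$ vanishes identically along some line. Such a line misses the origin, so $\xi$ and $e$ are independent. The pair $(A(\xi)-\Id,A(e))$ is then a surjective affine function of the triple. By a theorem of Waterhouse \cite{Waterhouse}, the symmetric pairs $(X_1,X_2)$ with $\det(X_1+\sigma X_2)\equiv0$ have codimension at least $n+1\ge5$. Lines in $\R^3$ depend on $4$ parameters.

The closure of the union of these sets has positive codimension as well. Outside it there is no standing wave. Characteristic points with $\tau_0=0$ belong to simple eigenvalues and are regular. Those with $\tau_0\ne0$ are unruled, by homogeneity.
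\end{proof}

\section{Summary}
For symmetric hyperbolic systems with constant coefficients and no source term which satisfy (R), stabilizability in a strongly convex domain has been characterized by an algebraic condition, the absence of standing waves. The same condition is equivalent to exact controllability and to exponential decay under every strictly dissipative feedback. In three dimensions, a single boundary point of zero curvature allows stationary surface waves which defeat this criterion, although all rays leave the domain. Stabilizability from the whole boundary with finite energy is therefore not a property of the equations alone.

Several questions remain. We do not know whether (R) can be dropped from Theorem \ref{thm:main}; the necessity of (i) does not use it. Unlike the LMI method, our proof gives no explicit decay rate and does not cover variable coefficients or source terms. We have not addressed the uniqueness of weak solutions; the decay estimate holds for all of them which satisfy \eqref{eq:energy} and \eqref{eq:feedback}. Finally, any criterion for polyhedra will have to take surface waves into account.

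\appendix
\section{Eigenstructure of the System \eqref{eq:example}}\label{app}
We work in $\CC^4$. Passing to $\R^8$ doubles each multiplicity and preserves the analyticity of eigenvalues and projectors. Let $\xi\ne0$ and $\xi'=(\xi_1,\xi_2)$.

If $\xi'\ne0$ and $\xi_3\ne0$, then $A(\xi)$ is a Hermitian tridiagonal matrix with nonzero off-diagonal entries, so its eigenvalues are simple. If $\xi'=0$, the eigenvalues are $\pm\xi_3$ and $\pm2\xi_3$, and they are again simple. If $\xi_3=0$, the eigenvalues are $\pm\sqrt2|\xi'|$, which are simple, and $0$, which is double. Simple eigenvalues give regular points. Expansion along the last row shows that
\begin{equation}\label{eq:det}
\det A(\xi)=\xi_3^2\,\big(|\xi'|^2+4\xi_3^2\big).
\end{equation}
So the eigenvalue zero occurs only for $\xi_3=0$, and only this double eigenvalue remains to be examined.

Near a point with $\xi_3=0$, let $\Pi_0(\xi)$ be the analytic spectral projector for the two small eigenvalues. The matrix $A(\xi)\Pi_0(\xi)$ vanishes for $\xi_3=0$. Hence it equals $\xi_3K(\xi)$, where $K(\xi)$ is an analytic Hermitian map of $\ran\Pi_0(\xi)$. The product of the two other eigenvalues tends to $-2|\xi'|^2$ as $\xi_3\to0$. By \eqref{eq:det}, $\det K=-1/2$ on $\{\xi_3=0\}$.

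Thus $K$ has simple eigenvalues $k_-<0<k_+$. They are analytic, and so are their projectors. The two small eigenvalues of $A$ are $\lambda_\pm=\xi_3k_\pm(\xi)$, so the point is regular. Its group velocities are $(0,0,k_\pm)\ne0$. Hence there is no standing wave.

\begin{thebibliography}{99}
\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.
\bibitem{BC} G.~Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Bitsadze} A.~V. Bitsadze. On the uniqueness of the solution of the Dirichlet problem for elliptic partial differential equations. \emph{Uspekhi Mat. Nauk}, 3(6):211--212, 1948.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
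\bibitem{HT} M.~Herty and F.~Thein. Boundary feedback control for hyperbolic systems. arXiv:2303.05598, 2023.
\bibitem{HT2} M.~Herty and F.~Thein. On the relation between approaches for boundary feedback control of hyperbolic systems. arXiv:2401.14137, 2024.
\bibitem{Hor55} L.~H\"ormander. On the theory of general partial differential operators. \emph{Acta Math.}, 94:161--248, 1955.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.
\bibitem{Li} T.~Li. \emph{Controllability and Observability for Quasilinear Hyperbolic Systems}. AIMS, 2010.
\bibitem{LLWY} Z.~Li, Q.~L\"u, Y.~Wang, and H.~Yang. Exact controllability for stochastic first-order multi-dimensional hyperbolic systems. arXiv:2601.18270, 2026.
\bibitem{Littman} W.~Littman. Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 5:567--580, 1978.
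\bibitem{MZ} G.~M\'etivier and K.~Zumbrun. Hyperbolic boundary value problems for symmetric systems with variable multiplicities. \emph{J. Differential Equations}, 211:61--134, 2005.
\bibitem{Phillips} R.~S. Phillips. Dissipative operators and hyperbolic systems of partial differential equations. \emph{Trans. Amer. Math. Soc.}, 90:193--254, 1959.
\bibitem{RT} J.~Rauch and M.~Taylor. Exponential decay of solutions to hyperbolic equations in bounded domains. \emph{Indiana Univ. Math. J.}, 24:79--86, 1974.
\bibitem{Rellich} F.~Rellich. Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. \emph{Math. Z.}, 46:635--636, 1940.
\bibitem{Russell} D.~L. Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. \emph{SIAM Rev.}, 20:639--739, 1978.
\bibitem{Waterhouse} W.~C. Waterhouse. The codimension of singular matrix pairs. \emph{Linear Algebra Appl.}, 57:227--245, 1984.
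\bibitem{Yang} H.~Yang. Boundary stabilization of multi-dimensional first-order quasilinear hyperbolic systems. arXiv:2610.13577, 2026.
\bibitem{YY} H.~Yang and W.-A. Yong. Feedback boundary control of multi-dimensional hyperbolic systems with relaxation. \emph{Automatica}, 167, 2024. See also arXiv:2310.09707.
\end{thebibliography}
\end{document}
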